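\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]

\newcommand{\cx}{\mathfrak{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Non-negative, Additive and Fair Information Decomposition at the Price of Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ay, Polani and Virgo used cooperative game theory to divide the mutual information between several inputs and a target into non-negative contributions that add over independent systems. To do so they gave up the redundancy terms of the partial information decomposition (PID). We show that these terms can be kept. For any number of inputs, and finite state spaces, we construct a decomposition on the whole Williams--Beer lattice that is non-negative, additive, symmetric and invariant under relabelling of states. If smaller sets of inputs are credited first, it yields contributions that have all five of the properties of Ay et al.\ and are also \emph{fair}: in particular, no group of inputs is credited with more information than it has. The decomposition is not \emph{local}, in that the redundancy of two inputs may depend on which other inputs are present. Dropping the redundancy terms does not remove this price. We prove that no local game has Faigle--Kern contributions that are additive and fair for every number of inputs, and that no local additive union information is submodular. We do not prove that our exact decomposition is continuous. We do give continuous, non-negative and additive versions that reproduce the mutual informations to within any prescribed fraction of the entropy of the target.
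\end{abstract}

\section{Introduction}

Suppose that several \emph{inputs} $X_1,\dots,X_n$ are jointly distributed with a \emph{target} $Y$. We would like to say how much of the mutual information $I(X_1,\dots,X_n;Y)$ is due to each input and to each combination of inputs. If the answers are to be read as amounts of information, two requirements come first. They should be non-negative, and they should add when two independent systems are regarded as one.

These requirements have been hard to meet together. In the partial information decomposition (PID) of \citet{WB}, the original measure and the minimum mutual information \citep{Barrett} are non-negative for every $n$, but they are not additive. For two inputs the measure of \citet{BROJA} has both properties, and a survey by \citet{Rauh22} found that few others are additive. For three or more inputs, \citet{Rauh14} showed that non-negativity conflicts with the identity axiom of \citet{HSP}, which for independent inputs is a special case of additivity. Further obstructions have been found since \citep{Matthias,Gutknecht}, and \citet{Lyu} argue that the fault lies with the Williams--Beer lattice itself. Accordingly, multivariate proposals often allow negative terms \citep{FL} or abandon the lattice equations \citep{Kol22}.

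\citet{APV} took another route. They treated each set of inputs as a player in a cooperative game, and assigned it the generalised Shapley value of \citet{FK}. The resulting \emph{information contributions} have five properties, among them non-negativity, additivity and an analogue of the identity axiom. The authors attribute this to the absence of redundancy terms. Other values for the same game were studied by \citet{Kroupa}.

This leaves two questions. First, did redundancy have to be given up? Second, can the shares be made fair in terms of information, and not only in terms of the chosen game? One would expect that a group of inputs is never credited with more information than it has. Yet the measure of Ay et al.\ can give almost half of the total to an input that is independent of the target (Example~\ref{ex:unfair}).

We answer both questions for variables with finite state spaces. The answers turn on a property that is usually left implicit. Call a game \emph{local} if the value of a collection of single inputs depends only on those random variables and the target, and not on which other inputs the system has.

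Our first main result, Theorem~\ref{thm:main}, gives for every $n$ a PID on the full Williams--Beer lattice that is non-negative, additive, symmetric and invariant under relabelling of states. To our knowledge, none was known for $n\ge3$. When smaller sets are credited first, its contributions have the five properties of Ay et al.\ and are fair. This PID is not local, which is why it does not contradict the earlier impossibility results.

Our second main result, Theorem~\ref{thm:nogo}, shows that locality has to go even if one asks only for contributions. Whatever local game is used, its contributions cannot be additive and fair for all $n$. This holds for the Faigle--Kern weighting, and also when smaller sets are credited first. Within this framework one can therefore have any two of the three properties, but not all three:
\begin{center}
\begin{tabular}{l|ccc}
 & local & additive & fair\\ \hline
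\citet{APV} & yes & yes & no\\
minimum mutual information & yes & no & yes\\
Theorem~\ref{thm:main} & no & yes & yes
\end{tabular}
\end{center}
We do not prove that the decomposition of Theorem~\ref{thm:main} is continuous in the distribution. Theorem~\ref{thm:cont} obtains continuity, with exact non-negativity and additivity, if an error of $\varepsilon H(Y)$ is allowed in the lattice equations.

The construction reveals the target in smaller and smaller stages. Each stage is cut in two by solving an information bottleneck problem \citep{TPB} for one set of inputs. In the limit, the position of a stage in this binary tree determines how much of it each set of inputs knows, by a rule that is the same for all systems. Only the sizes of the stages depend on the system, and the sizes add.

Several ingredients have precedents. The behaviour of bottleneck problems under products goes back to \citet{WW}, and nested bottlenecks were studied by \citet{Charvin}. \citet{Kol24} uses a different bottleneck to define redundancy. Sorting pieces by a slope is the idea behind the filtrations of \citet{HN} and the principal partition of a polymatroid \citep{Fujishige}. Closest in spirit is a non-negative PID of \citet[Proposition~4]{Matthias}, which obeys a chain rule in the target but depends on the order in which the components of the target are listed. Here no components are given, and the stages have to be found from the distribution.

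Section~\ref{sec:background} sets out the definitions. Sections~\ref{sec:stages} and~\ref{sec:define} contain the construction, and Sections~\ref{sec:properties} and~\ref{sec:examples} give its properties and some examples. In Section~\ref{sec:nogo} we return to cooperative game theory and prove the impossibility theorem.

\section{Background: games on the input lattice}
\label{sec:background}

Let $V=\{1,\dots,n\}$. A \emph{system} is a joint distribution $p$ of $(X_1,\dots,X_n,Y)$ on finite state spaces. A non-empty set $A\subseteq V$ is called a \emph{predictor}. We write $X_A=(X_i)_{i\in A}$ and take $X_\emptyset$ to be constant. The product $p'\otimes p''$ is the system with $X_i=(X_i',X_i'')$ and $Y=(Y',Y'')$, where the primed and doubly primed systems are independent. A function of systems is \emph{additive} if its value at $p'\otimes p''$ is the sum of its values at $p'$ and $p''$. Throughout, games and decompositions are required to be unchanged when the states of any variable are relabelled. Logarithms are natural, except where values are given in bits.

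\subsection{Information games and contributions}

The \emph{input lattice} of \citet{APV} consists of the simplicial complexes on $V$, that is, the non-empty families $\cx$ of subsets of $V$ that are closed under taking subsets. We write $[i_1]\cdots[i_k]$ for the complex $\{\emptyset,\{i_1\},\dots,\{i_k\}\}$. An \emph{information game} assigns to every system a non-decreasing function $v$ on its input lattice, such that $v(2^A)=I(X_A;Y)$ for all $A\subseteq V$. In the PID literature such a function is called a union information.

A maximal chain of the lattice adds the predictors one at a time, each after all of its subsets. The \emph{marginal contribution} of $A$ is the increase in $v$ when $A$ is added. Given a probability weighting of the maximal chains, the \emph{contribution} $I_A$ is the expected marginal contribution of $A$. We consider two weightings. The \emph{uniform} weighting gives the Faigle--Kern value. The \emph{graded} weighting is uniform on those chains that add the predictors in order of size.

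Ay et al.\ use the uniform weighting with a maximum entropy game, which can be written as
\begin{equation}\label{eq:maxent}
 v(\cx)=\min\big\{I_q(X_V;Y):\ q(x_V)=p(x_V),\ q(x_A,y)=p(x_A,y)\text{ for }A\in\cx\big\}.
\end{equation}
Their five properties are that the $I_A$ are \emph{non-negative}, \emph{complete} (they sum to $I(X_V;Y)$), \emph{symmetric} under permutations of the inputs, and \emph{additive}, and that they have the \emph{singleton} property: if $Y=X_V$, then $I_A=0$ for $|A|>1$.

\subsection{Fairness and locality}

The contribution $I_A$ is meant to measure information that $A$ has and its proper subsets lack. If $B\subsetneq A\subseteq C$, then such information is available to $C$ and not to $B$. We therefore call the contributions \emph{fair} if, in every system,
\begin{equation}\label{eq:fair}
 \sum_{A:\,B\subsetneq A\subseteq C} I_A\ \le\ I(X_C;Y\mid X_B)\qquad\text{for all }B\subseteq C\subseteq V.
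\end{equation}
Our positive result gives all of these inequalities. Our negative result needs only the case $B=\emptyset$, which we call the \emph{stand-alone bound}:
\begin{equation}\label{eq:alone}
 \sum_{\emptyset\ne A\subseteq C} I_A\ \le\ I(X_C;Y).
\end{equation}

A game is \emph{local} if there is a function $u$ such that, in every system,
\[
 v([i_1]\cdots[i_k])=u(X_{i_1},\dots,X_{i_k}).
\]
Here $u$ is required to depend only on the joint distribution of its arguments with $Y$, and to be unchanged when arguments are reordered or repeated. The game \eqref{eq:maxent} is local. Indeed, if $A=\{i_1,\dots,i_k\}$, replacing $q(y\mid x_V)$ by $q(y\mid x_A)$ preserves the constraints and does not increase the objective, so the other inputs play no part.

\begin{example}\label{ex:unfair}
The maximum entropy game is not fair. Let $X_1$ be uniform on $\{1,\dots,N\}$, let $Y$ be an independent uniform bit, and let $X_2=X_1+Y$. In bits, $I(X_1;Y)=0$ and $I(X_2;Y)=1/N$. The identity $\E(X_2-X_1-Y)^2=0$ involves only pairwise marginals, so it holds for every $q$ that is admissible for $[1][2]$ in \eqref{eq:maxent}. Hence $v([1][2])$ is one bit, and $I_{\{1\}}=\frac12(1-1/N)$ bits.
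\end{example}

\subsection{Games that come from a PID}

Let $\alpha$ range over the non-empty families of predictors that are closed under taking supersets. The minimal members of these families are the antichains of \citet{WB}. As in \citet{Matthias}, a \emph{PID} assigns to every system numbers $\Pi_\alpha$, called \emph{atoms}, such that
\begin{equation}\label{eq:pid}
 \sum_{\alpha\ni A}\Pi_\alpha=I(X_A;Y)\qquad\text{for every predictor }A.
\end{equation}
The redundancy of $A_1,\dots,A_k$ is the sum of the atoms whose family contains all of them. If the atoms are non-negative, this redundancy satisfies the Williams--Beer axioms of symmetry, self-redundancy and monotonicity, and
\[
 v_\Pi(\cx)=\sum_{\alpha:\,\alpha\cap\cx\ne\emptyset}\Pi_\alpha
\]
is an information game.

\begin{lemma}\label{lem:fair}
If $\Pi$ is a non-negative PID, then the contributions of $v_\Pi$ are fair under every weighting. Under the graded weighting, each atom $\Pi_\alpha$ is divided equally among the members of $\alpha$ of smallest size.
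\end{lemma}
\begin{proof}
Along a maximal chain, $\Pi_\alpha$ is credited to the first member $A$ of $\alpha$ to be added, and this member is minimal in $\alpha$. If $B\subsetneq A\subseteq C$, it follows that $C\in\alpha$ and $B\notin\alpha$. By \eqref{eq:pid}, the atoms with these two properties sum to $I(X_C;Y\mid X_B)$. This proves \eqref{eq:fair} for each chain, and so for any average of chains. In a random graded chain, the first member of $\alpha$ is uniformly distributed over the members of smallest size.
\end{proof}

Call a vector $d=(d_A)_{A\subseteq V}$ \emph{monotone} if $d_\emptyset=0$ and $d_A\le d_B$ whenever $A\subseteq B$. Put
\[
 L_\alpha(d)=\Big(\min_{A\in\alpha}d_A-\max_{A\notin\alpha}d_A\Big)_+ ,
\]
where $x_+=\max(x,0)$ and the maximum includes $A=\emptyset$. For monotone $d$, this is the length of the set of levels $r\ge0$ at which $\{A:d_A>r\}=\alpha$. Consequently
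\begin{equation}\label{eq:layers}
 \sum_{\alpha\ni A}L_\alpha(d)=d_A.
\end{equation}
Taking $d_A=I(X_A;Y)$ gives the minimum mutual information PID. Its game is $\max_{A\in\cx}I(X_A;Y)$, which is local, and its contributions are fair by Lemma~\ref{lem:fair}. They fail to be additive because $L_\alpha$ is not linear. We will instead apply $L_\alpha$ to infinitesimal pieces of the target.

\section{Disclosing the target in stages}
\label{sec:stages}

Let $T\subset(0,1)$ be finite. A \emph{disclosure} on $T$ is a family $(W_t)_{t\in T}$ of finite-valued random variables with two properties. The whole family is conditionally independent of $X_V$ given $Y$, and $W_t$ is a function of $W_{t'}$ whenever $t<t'$. We add a constant $W_0$ and the variable $W_1=(Y,(W_t)_{t\in T})$. The \emph{profile} $z$ of the disclosure has coordinates
\[
 z_A(t)=I(X_A;W_t),\qquad z_Y(t)=I(Y;W_t),
\]
for $t\in T$ and predictors $A$. The values at the ends do not depend on the disclosure: $z(0)=0$, $z_A(1)=I(X_A;Y)$ and $z_Y(1)=H(Y)$.

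For $t<t'$, the increment $z_A(t')-z_A(t)$ equals $I(X_A;W_{t'}\mid W_t)$, and similarly for $z_Y$. Conditioning on $W_t$ does not change the channel from $Y$ to the inputs. So by data processing,
\begin{equation}\label{eq:increments}
 0\le z_A(t')-z_A(t)\le z_B(t')-z_B(t)\le z_Y(t')-z_Y(t)
\end{equation}
whenever $X_A$ is a \emph{garbling} of $X_B$. By this we mean that $p(x_A\mid y)$ is the composition of $p(x_B\mid y)$ with a stochastic matrix, as it is when $A\subseteq B$.

Let $\Reg_T(p)$ be the set of all profiles on $T$.

\begin{lemma}\label{lem:region}
\begin{enumerate}[(a)]
\item $\Reg_T(p)$ is compact. Each of its points is realised by a disclosure whose number of states is bounded in terms of $n$, $|T|$ and the number of states of $Y$.
\item $\Reg_T(p')+\Reg_T(p'')\subseteq\Reg_T(p'\otimes p'')$. Conversely, for every $z\in\Reg_T(p'\otimes p'')$ there are $z'\in\Reg_T(p')$ and $z''\in\Reg_T(p'')$ such that, for all $t$ and $A$,
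\[
 z_Y(t)=z'_Y(t)+z''_Y(t),\qquad z_A(t)\le z'_A(t)+z''_A(t).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix the channel $p(x_V\mid y)$. For a distribution $q$ of $Y$, let $\phi(q)$ be the vector of the resulting entropies $H(X_A)$ and $H(Y)$. Then $z(t)=\phi(p_Y)-\E\phi(q_t)$, where $q_t$ is the posterior of $Y$ given $W_t$. Let $\mathcal K_j$ be the set of vectors $(q,\E\phi(q_{t_1}),\dots,\E\phi(q_{t_j}))$ obtained from all priors $q$ and all disclosures with $j$ steps. The set $\mathcal K_0$ is the probability simplex, and conditioning on the first step gives
\[
 \mathcal K_j=\operatorname{conv}\big\{(q,\phi(q),x):(q,x)\in\mathcal K_{j-1}\big\}.
\]
Hence each $\mathcal K_j$ is compact, and Carath\'eodory's theorem bounds the number of alternatives needed at each step. Fixing $q=p_Y$ proves the claim.

(b) The inclusion follows by pairing independent disclosures. For the converse, let $(W_t)$ be a disclosure for the product. Then $W'_t=W_t$ is a disclosure for $p'$, and $W''_t=(W_t,Y')$ is one for $p''$. Since the two systems are independent,
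\begin{align*}
 I(Y'Y'';W_t)&=I(Y';W_t)+I(Y'';W_t,Y'),\\
 I(X'_AX''_A;W_t)&=I(X'_A;W_t)+I(X''_A;W_t,X'_A)\\
 &\le I(X'_A;W_t)+I(X''_A;W_t,Y').
\end{align*}
The last step uses the conditional independence of $X'_A$ and $(W_t,X''_A)$ given $Y'$.
\end{proof}

\section{Defining the decomposition as an integral over stages}
\label{sec:define}

Fix a \emph{schedule} $(B_k,s_k)_{k\ge1}$, depending only on $n$, of pairs consisting of a predictor and a rational number in $(0,1)$. We require that every such pair occurs infinitely often, and that $(B_k,s_k)=(\{k\},\frac12)$ for $k\le n$. Let $T_k=\{j2^{-k}:0<j<2^k\}$, so that $T_0$ is empty, and define the bottleneck objectives
\begin{equation}\label{eq:objective}
 F_k(z)=\sum_{t\in T_k\setminus T_{k-1}}\big(z_{B_k}(t)-s_kz_Y(t)\big).
\end{equation}

We choose a profile on $T_k$ by lexicographic maximisation. First maximise $F_1$. Break ties by maximising the coordinates at $T_1$, one after another, in a fixed order. Subject to these choices maximise $F_2$, then the coordinates at $T_2\setminus T_1$, and so on up to level $k$. By Lemma~\ref{lem:region}(a) this selects exactly one point of $\Reg_{T_k}(p)$. Every disclosure on $T_{k-1}$ extends to $T_k$ by repeating variables, so the selected points agree under restriction. We obtain a single profile $z^p$, defined at all dyadic points of $[0,1]$. Note that we select a profile, and not a disclosure; the variables that realise it need not be unique.

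\begin{lemma}\label{lem:selected}
The selected profile is additive: $z^{p'\otimes p''}=z^{p'}+z^{p''}$. Moreover, for $t\in T_k\setminus T_{k-1}$ and $t^\pm=t\pm2^{-k}$, the profile $z=z^p$ satisfies
\begin{equation}\label{eq:signs}
\begin{split}
 z_{B_k}(t)-z_{B_k}(t^-)&\ge s_k\big(z_Y(t)-z_Y(t^-)\big),\\
 z_{B_k}(t^+)-z_{B_k}(t)&\le s_k\big(z_Y(t^+)-z_Y(t)\big).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal F(z)$ be the list of the quantities maximised up to level $k$. The map $\mathcal F$ is linear and injective, and each of its entries is non-decreasing in the coordinates $z_A(t)$. For a profile $z$ of the product, Lemma~\ref{lem:region}(b) therefore gives, in the lexicographic order,
\[
 \mathcal F(z)\le\mathcal F(z')+\mathcal F(z'')\le\mathcal F(z^{p'})+\mathcal F(z^{p''})=\mathcal F(z^{p'}+z^{p''}).
\]
Since $z^{p'}+z^{p''}$ is itself a profile of the product, it is the selected one.

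For \eqref{eq:signs}, take a disclosure on $T_k$ that realises $z^p$, and replace $W_t$ by $W_{t^-}$ or by $W_{t^+}$. The result is a disclosure with the same profile at all other points. Its value of $F_k$ cannot be larger, and the two replacements give the two inequalities.
\end{proof}

Now let $\Omega=\{0,1\}^{\mathbb N}$. A binary word $w$ of length $k$ labels both a cylinder $\Omega_w\subseteq\Omega$ and the dyadic interval $[0.w,\,0.w+2^{-k}]$. Let $m_p(\Omega_w)$ be the increment of $z^p_Y$ over this interval. These masses are non-negative and consistent, so they define a Borel measure $m_p$ on $\Omega$, of total mass $H(Y)$. For each predictor $A$, define the Borel function
\[
 \delta_A(\omega)=\sup\big\{s:\ \omega_k=0\text{ for infinitely many $k$ with }(B_k,s_k)=(A,s)\big\},
\]
with $\sup\emptyset=0$, and put $\delta_\emptyset=0$. The functions $\delta_A$ do not depend on the system.

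\begin{theorem}\label{thm:measure}
The measures $m_p$ are additive: $m_{p'\otimes p''}=m_{p'}+m_{p''}$. For every system $p$:
\begin{enumerate}[(a)]
\item $\int\delta_A\,dm_p=I(X_A;Y)$ for all $A$.
\item If $X_A$ is a garbling of $X_B$, then $\delta_A\le\delta_B$ holds $m_p$-almost everywhere. In particular, the vector $\delta$ is monotone almost everywhere.
\item If every input is a function of $Y$, then $\delta_V=\max_i\delta_{\{i\}}$ holds $m_p$-almost everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
Additivity follows from Lemma~\ref{lem:selected}. Write $m=m_p$, and define measures $m_A$ in the same way from the increments of $z^p_A$. By \eqref{eq:increments}, $0\le m_A\le m$. The ratios
\begin{equation}\label{eq:ratios}
 \rho_A^k(\omega)=\frac{m_A(\Omega_{\omega_1\dots\omega_k})}{m(\Omega_{\omega_1\dots\omega_k})}
\end{equation}
form a martingale with values in $[0,1]$, which converges $m$-almost everywhere to the density $\rho_A=dm_A/dm$. The inequalities \eqref{eq:signs} say that
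\begin{equation}\label{eq:bits}
 \rho^k_{B_k}(\omega)\ge s_k\ \text{ if }\omega_k=0,\qquad \rho^k_{B_k}(\omega)\le s_k\ \text{ if }\omega_k=1.
\end{equation}
Fix a point $\omega$ of convergence, and consider the steps $k$ with $(B_k,s_k)=(A,s)$. If $s<\rho_A(\omega)$, then \eqref{eq:bits} forces $\omega_k=0$ at all but finitely many of these steps. If $s>\rho_A(\omega)$, it forces $\omega_k=1$ at all but finitely many. Hence $\delta_A(\omega)=\rho_A(\omega)$. This gives (a), and with \eqref{eq:increments} it gives (b).

For (c), put $t_k=1-2^{-k}$, and take a disclosure on $T_n$ that realises $z^p$. For $1\le k\le n$, let $a$ and $b$ be the increments of $z_{\{k\}}$ and $z_Y$ over $[t_{k-1},t_k]$, and let $h=H(X_k\mid W_{t_{k-1}})$. Then $a\le b$ and $a\le h$. Restrict the disclosure to $T_k$, whose largest point is $t_k$, and replace $W_{t_k}$ by $(W_{t_{k-1}},X_k)$. This is allowed because $X_k$ is a function of $Y$, and it makes both increments equal to $h$. Maximality of $F_k$ gives $a-b/2\ge h/2$, and so $a=b=h$.

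Since $a=b$, we have $\delta_{\{k\}}=1$ almost everywhere on the cylinder of the word $1^{k-1}0$. Since $a=h$, the variable $W_{t_k}$ determines $X_k$. Thus $W_{t_n}$ determines $X_V$, and $\delta_V=0$ almost everywhere on the cylinder of $1^n$. These $n+1$ cylinders cover $\Omega$.
\end{proof}

By Theorem~\ref{thm:measure}, any bounded Borel function of $\delta$, however non-linear, has an additive integral. We can therefore define
\begin{equation}\label{eq:def}
 \Pi^\circ_\alpha(p)=\int_\Omega L_\alpha(\delta(\omega))\,dm_p(\omega),\qquad
 \Pi_\alpha(p)=\frac1{n!}\sum_\tau\Pi^\circ_{\tau\alpha}(\tau p).
\end{equation}
Here $\tau$ runs over the permutations of $V$, and $\tau p$ is the system whose input number $\tau(i)$ is $X_i$. The sets $\Reg_T(p)$ do not depend on how states are labelled, so neither does $\Pi$.

\section{Properties of the decomposition}
\label{sec:properties}

\begin{theorem}\label{thm:main}
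For every $n$, and all systems with finite state spaces, the atoms \eqref{eq:def} have the following properties.
\begin{enumerate}[I.]
\item $\Pi_\alpha\ge0$. (\emph{non-negativity})
\item $\sum_{\alpha\ni A}\Pi_\alpha=I(X_A;Y)$ for every predictor $A$. (\emph{consistency})
\item $\Pi_{\tau\alpha}(\tau p)=\Pi_\alpha(p)$ for every permutation $\tau$. (\emph{symmetry})
\item If every input is a function of $Y$, then $\Pi_\alpha=0$ unless $\alpha$ contains a singleton. (\emph{singleton})
\item $\Pi_\alpha(p'\otimes p'')=\Pi_\alpha(p')+\Pi_\alpha(p'')$. (\emph{additivity})
\item If $X_A$ is a garbling of $X_B$, then $\Pi_\alpha=0$ whenever $A\in\alpha$ and $B\notin\alpha$. (\emph{garbling})
\end{enumerate}
Under the graded weighting, the contributions of the game $v_\Pi$ are non-negative, complete, symmetric, additive and fair, and they have the singleton property. Under the uniform weighting, all of these hold apart from the singleton property.
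\end{theorem}
\begin{proof}
Property III holds by construction. The others are preserved by the average in \eqref{eq:def}, so we check them for $\Pi^\circ$. Property I holds because $L_\alpha\ge0$. Property II follows by integrating \eqref{eq:layers} and using Theorem~\ref{thm:measure}(a) and (b). Property V holds because $m_p$ is additive and the integrand does not depend on $p$.

For IV, suppose that $\alpha$ contains no singleton. It does contain $V$, so Theorem~\ref{thm:measure}(c) gives
\[
 \min_{A\in\alpha}\delta_A\le\delta_V=\max_i\delta_{\{i\}}\le\max_{A\notin\alpha}\delta_A
\]
almost everywhere, and the integrand vanishes. Property VI follows in the same way from Theorem~\ref{thm:measure}(b).

The contributions of any information game are non-negative and complete. Those of $v_\Pi$ are fixed linear functions of the atoms, and both weightings are invariant under permutations, so they inherit additivity and symmetry. Fairness is Lemma~\ref{lem:fair}. By the same lemma, the graded weighting gives an atom whose family contains a singleton entirely to singletons, so IV implies the singleton property.
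\end{proof}

\subsection{A continuous version}

A lexicographic maximiser can jump when $p$ changes, and the construction also takes a limit. Both steps can be removed if we allow a small error in \eqref{eq:pid}. The idea is to average over maximisers, as one does in defining the Steiner point of a convex body.

\begin{theorem}\label{thm:cont}
For every $n$ and $\varepsilon>0$ there are non-negative, symmetric and additive functions $\Pi^\varepsilon_\alpha$ of systems, continuous in $p$ for each choice of finite state spaces, such that
\[
 \Big|\sum_{\alpha\ni A}\Pi^\varepsilon_\alpha-I(X_A;Y)\Big|\le\varepsilon H(Y)\qquad\text{for every predictor }A.
\]
\end{theorem}
\begin{proof}
Fix integers $r$ and $M$. A \emph{round} lists the $\ell=r(2^n-1)$ pairs $(B,j/r)$, with $B$ a predictor and $1\le j\le r$. We use a schedule of $M$ identical rounds, of total length $K=M\ell$, and define $F_k$ by \eqref{eq:objective}. Any profile $z\in\Reg_{T_K}(p)$ gives a measure $m$ on $\{0,1\}^K$ and ratios $\rho^k_A$, as in \eqref{eq:ratios}. Let $e_k(\omega)\ge0$ be the amount by which \eqref{eq:bits} fails at step $k$.

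Let $d^i_A(\omega)$ be the largest $s_k$ among the steps $k$ of round $i$ with $B_k\subseteq A$ and $\omega_k=0$, or zero if there is no such step. The vector $d^i(\omega)$ is monotone and does not depend on $p$ or $z$. Put
\[
 \Psi_\alpha(z)=\frac1M\sum_{i=1}^M\int L_\alpha(d^i)\,dm.
\]
This is non-negative, and it is a fixed linear function of $z$ and $H(Y)$. With $k_i=(i-1)\ell$, we claim that
\[
 |d^i_A-\rho_A^{k_i}|\le\frac1r+\sum_{k\text{ in round }i}\big(e_k+|\rho^k_{B_k}-\rho^{k_i}_{B_k}|\big).
\]
To bound $d^i_A$ from above when it is positive, use the step at which it is attained, together with $\rho^{k_i}_{B_k}\le\rho^{k_i}_A$. To bound it from below when it is less than one, use the step $(A,d^i_A+1/r)$, at which $\omega_k=1$.

Each $\rho^k_B$ is a martingale with values in $[0,1]$, so
$\sum_i\int(\rho_B^{k_{i+1}}-\rho_B^{k_i})^2\,dm\le H(Y)$, and a partial increment within a round has no larger second moment than the full one. Also $\int\rho_A^{k}\,dm=I(X_A;Y)$ for every $k$. By \eqref{eq:layers} and the Cauchy--Schwarz inequality,
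\begin{equation}\label{eq:error}
 \Big|\sum_{\alpha\ni A}\Psi_\alpha(z)-I(X_A;Y)\Big|\le\Big(\frac1r+\frac{\ell}{\sqrt M}\Big)H(Y)+\sum_{k=1}^K\int e_k\,dm.
\end{equation}

We now choose $z$. For $0<\lambda<1$, consider the random linear functional
\[
 \Lambda(z)=\sum_{k=1}^K\lambda^kF_k(z)+\lambda^{K+1}\langle U,z\rangle,
\]
where the coordinates of $U$ are independent and uniform on $(0,1)$. Let $z$ maximise $\Lambda$ over $\Reg_{T_K}(p)$, and let $t\in T_k\setminus T_{k-1}$. In a disclosure realising $z$, replace all the variables strictly between $t^-$ and $t^+$ by $W_{t^-}$, or all of them by $W_{t^+}$. This leaves $F_1,\dots,F_{k-1}$ unchanged, and changes only the term of $F_k$ at $t$. All coordinates lie in $[0,H(Y)]$, so the rest of $\Lambda$ changes by at most $c\lambda^{k+1}H(Y)$, where $c$ depends only on $n$ and $K$. Each inequality in \eqref{eq:signs} therefore fails by at most $c\lambda H(Y)$, and the last term of \eqref{eq:error} is at most $2^{K+1}c\lambda H(Y)$. Choosing first $r$, then $M$ and then $\lambda$ makes \eqref{eq:error} at most $\varepsilon H(Y)$ for every system and every maximiser.

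The function $h_p(\Lambda)=\max_z\Lambda(z)$ is convex in $\Lambda$. Since $\Lambda$ has a density, $h_p$ is almost surely differentiable at $\Lambda$, and then $\nabla h_p(\Lambda)$ is the unique maximiser. By Lemma~\ref{lem:region}(b), $h_{p'\otimes p''}=h_{p'}+h_{p''}$ on the open set of functionals in which every $z_A(t)$ has a positive coefficient. So the maximisers add almost surely.

By Lemma~\ref{lem:region}(a), $h_p(\Lambda)$ is the maximum of a jointly continuous function over a fixed compact set of stochastic matrices, so it is continuous in $p$. If $p_j\to p$, convexity then gives $\nabla h_{p_j}(\Lambda)\to\nabla h_p(\Lambda)$ almost surely, and these gradients are bounded. Hence $\E\,\Psi_\alpha(\nabla h_p(\Lambda))$ is continuous, non-negative and additive, and it obeys the error bound. Averaging over permutations as in \eqref{eq:def} completes the proof.
\end{proof}

\subsection{Comparison to earlier impossibility results}

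For two inputs, property IV says that there is no synergy when $Y=(X_1,X_2)$. The redundancy is then $I(X_1;X_2)$, which is the identity axiom. The theorems of \citet{Rauh14} and \citet{Matthias} need more than this. They apply the axiom to pairs of inputs \emph{inside} a system with three or more inputs. That use follows from the two-input axiom if the decomposition is local, since the redundancy of two inputs is $I(X_1;Y)+I(X_2;Y)-v_\Pi([1][2])$. Our decomposition is not local, as the next section shows explicitly. Theorem~\ref{thm:main} thus shows that the Williams--Beer lattice is not, by itself, an obstacle to non-negativity and additivity.

\section{Examples}
\label{sec:examples}

Although the construction is infinite, its values on all the examples of \citet{APV} can be found by hand, and these values do not depend on the schedule. They are shown in Table~\ref{tab}.

\begin{table}[ht]
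\centering
\begin{tabular}{l|ccc|ccc}
 & \multicolumn{3}{c|}{\citet{APV}} & \multicolumn{3}{c}{Theorem~\ref{thm:main}, graded}\\
size of predictor & 1 & 2 & 3 & 1 & 2 & 3\\ \hline
\textsc{Rdn} & 1/2 & 0 & & 1/2 & 0 & \\
\textsc{Xor} & 0 & 1 & & 0 & 1 & \\
\textsc{2 bit copy} & 1 & 0 & & 1 & 0 & \\
\textsc{SynRdn} & 1/2 & 1 & & 1/2 & 1 & \\
\textsc{And} & 0.406 & 0 & & 0.156 & 1/2 & \\
\textsc{Parity} & 0 & 0 & 1 & 0 & 0 & 1\\
\textsc{XorMultiCoal} & 0 & 1/3 & 0 & 0 & 1/3 & 0\\
\textsc{RBOJ} & 2/3 & 0 & 0 & 2/3 & 0 & 0\\
\textsc{Three way And} & 0.181 & 0 & 0 & 0.046 & 0.052 & 1/4
\end{tabular}
\caption{The contribution, in bits, of each predictor of a given size.}
\label{tab}
\end{table}

In \textsc{Rdn}, \textsc{Xor}, \textsc{Parity} and \textsc{XorMultiCoal}, each predictor knows either all of the target or none of it. Properties I and II then leave only one non-zero atom. The systems \textsc{2 bit copy} and \textsc{SynRdn} are products of systems of this kind, so they follow from additivity.

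In the two \textsc{And} examples, $Y$ is the conjunction of independent uniform bits. Predictors of equal size have the same channel from $Y$. By property VI, only the families $\{A:|A|\ge k\}$ carry atoms, and a predictor of size $k$ receives
\[
 \big(I(X_1,\dots,X_k;Y)-I(X_1,\dots,X_{k-1};Y)\big)\Big/\binom nk .
\]
A single input has $0.311$ bits of information for $n=2$, and $0.138$ bits for $n=3$. The maximum entropy game credits it with more than this in both cases. These are the only two rows in which the measures differ.

In \textsc{RBOJ}, the example of \citet{Rauh14}, $X_1$ and $X_2$ are independent uniform bits, $X_3=X_1\oplus X_2$, and $Y=(X_1,X_2)$. By the proof of Theorem~\ref{thm:measure}(c), the first cut discloses exactly $X_1$. This bit is known to $\{1\}$ and to $\{2,3\}$, but not to $\{2\}$ or $\{3\}$. The remaining bit is then known to $\{2\}$ and to $\{3\}$, but not to $\{1\}$. All ratios are already $0$ or $1$, so later cuts change nothing. After averaging over permutations, each of the six antichains $\{i\}\{j,k\}$ and $\{j\}\{k\}$ carries $1/3$ bit. The redundancy of $X_1$ and $X_2$ is therefore $1/3$ bit, whereas it is zero when $X_3$ is removed from the system. So the game $v_\Pi$ is not local.

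\section{Cooperative game theory and the price of locality}
\label{sec:nogo}

One might hope to recover locality by giving up the atoms, as Ay et al.\ did, and choosing a better game. The \textsc{RBOJ} example does not exclude this, since the contributions in Table~\ref{tab} are fair on it. In this section we show that no choice of game works.

We put $u(\emptyset)=0$, and we write $u(\cZ,Z)$ for the value of a list $\cZ$ of variables with $Z$ appended. The function $u$ is \emph{submodular} if $u(\cZ,Z)-u(\cZ)$ does not increase when $\cZ$ is enlarged.

\begin{theorem}\label{thm:nogo}
Let $v$ be a local information game, defined for every number of inputs and all finite state spaces. Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item under the uniform weighting, its contributions satisfy the stand-alone bound \eqref{eq:alone} in every system;
\item the same is true under the graded weighting;
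\item its function $u$ is submodular.
\end{enumerate}
Then neither $v$ nor its contributions are additive, even for $n=2$.
\end{theorem}

For a local PID, submodularity of $u$ says only that the information shared by two inputs, beyond what is already held by some other single inputs, is non-negative. Case (c) shows that even this consequence of non-negativity conflicts with additivity.

\subsection{From contributions to single chains}

We first use repeated inputs to make the average over chains behave like one chosen chain. This requires some control of the start of a uniform maximal chain. We obtain it from the order polytope \citep{Stanley}, using log-concavity in the manner of \citet{KL}.

\begin{lemma}\label{lem:dilute}
Fix $M$. Under either weighting, the probability that the first $M$ predictors in the chain are all singletons tends to $1$ as $n\to\infty$.
\end{lemma}
\begin{proof}
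This is immediate for the graded weighting. For the uniform weighting we use three standard facts \citep[Section~5]{LV}. Marginals of the uniform distribution on a convex body have log-concave densities. A log-concave density on the line has a log-concave survival function. A log-concave density in the plane with covariance matrix $\Sigma$ is at most $C(\det\Sigma)^{-1/2}$, for an absolute constant $C$.

Let $N=2^n-1$. Choose $(\xi_A)$, indexed by the predictors, uniformly from the points of $[0,N+1]^N$ with $\xi_A\le\xi_B$ whenever $A\subseteq B$. Sorting the coordinates gives a uniform maximal chain. It is independent of the sorted values, which are distributed as those of $N$ independent uniform points. In particular the $j$th smallest value has mean $j$, and $\E\xi_A$ is the mean position of $A$ in the chain.

Put $x=\xi_{\{1\}}$ and $y=\xi_{\{1,2\}}$. By symmetry among the singletons and among the pairs, $\E x\ge n/2$ and $\E y\ge n(n-1)/4$. The predictor $\{1\}$ comes first with probability $1/n$, so
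\[
 \Pr(x\le s)\ge\frac1n\Big(1-\Big(1-\frac{s}{N+1}\Big)^N\Big)\qquad(0\le s\le N+1).
\]
The convex function $-\log\Pr(x>s)$ therefore has slope at least $1/(2n)$ at zero, and so $\E x\le2n$.

Given all the other coordinates, $x$ is uniform on an interval starting at $0$. The mean length of this interval is $2\E x\ge n$. Likewise $y$ is conditionally uniform on an interval starting at $\max(\xi_{\{1\}},\xi_{\{2\}})$, whose mean length is at least $2(\E y-4n)\ge n^2/4$ for large $n$. It follows that $\operatorname{Var}x\ge n^2/12$, and that the residual variance of $y$ after linear regression on $x$ is at least $(n^2/4)^2/12$. The product of these two variances is the determinant of the covariance matrix of $(x,y)$. So the density of $(x,y)$ is $O(n^{-3})$.

Since $0\le x\le y$, we get $\Pr(y\le s)=O(s^2/n^3)$. Some pair has a value at most $s$ with probability $O(s^2/n)$, and the $M$th smallest value exceeds $s$ with probability at most $M/s$. Taking $s=n^{1/3}$ shows that, with probability tending to $1$, no pair is among the first $M$ predictors. In that event no larger set is among them either.
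\end{proof}

\begin{lemma}\label{lem:chain}
Under any of the hypotheses of Theorem~\ref{thm:nogo}, for all finite-valued $Z_1,\dots,Z_k$ and all $J\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq:chain}
 \sum_{j\in J}\big(u(Z_1,\dots,Z_j)-u(Z_1,\dots,Z_{j-1})\big)\le I(Z_J;Y).
\end{equation}
\end{lemma}
\begin{proof}
In case (c), each difference can only grow if we delete the variables outside $J$. The sum is therefore at most $u((Z_j)_{j\in J})$, which is at most $I(Z_J;Y)$ because $v$ is non-decreasing.

In cases (a) and (b), fix an integer $q\ge2$, and take as inputs $Lq^{k-j}$ identical copies of each $Z_j$, which we call inputs of type $j$. Let $\mathcal E$ be the event that the first $M$ predictors are singletons, that they include every type, and that the types first appear in the order $1,\dots,k$. The singletons occur in a uniformly random order. As $L\to\infty$, the types of the first $M$ singletons therefore become independent, with probabilities proportional to $q^{-j}$. By Lemma~\ref{lem:dilute},
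\[
 \lim_{M\to\infty}\lim_{L\to\infty}\Pr(\mathcal E)=\prod_{j=1}^k\frac{q^{-j}}{q^{-j}+\dots+q^{-k}}\ge(1-1/q)^k.
\]
On $\mathcal E$, locality shows that the marginal contribution of the first input of type $j$ is the $j$th difference in \eqref{eq:chain}. Apply \eqref{eq:alone} to the set $C$ of all inputs whose type lies in $J$. Marginal contributions are non-negative, so $\Pr(\mathcal E)$ times the left side of \eqref{eq:chain} is at most $I(Z_J;Y)$. Now let $L$, $M$ and $q$ tend to infinity, in that order.
\end{proof}

Placing $Z$ first and $Z'$ last, and letting $J$ select these two, we obtain
\begin{equation}\label{eq:step}
 0\le u(\cZ,Z,Z')-u(\cZ,Z)\le I(Z';Y\mid Z).
\end{equation}

\subsection{Observations with Gaussian noise}

From now on we assume the hypotheses of Theorem~\ref{thm:nogo}, and suppose for a contradiction that $v$ or its contributions are additive for $n=2$. For two inputs $I_{\{1,2\}}=I(X_1,X_2;Y)-u(X_1,X_2)$, so in either case $u$ is additive on pairs. For a product of independent systems this gives
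\begin{equation}\label{eq:super}
 u\big((Z_1',Z_1''),(Z_2',Z_2'')\big)\ge I(Z_1';Y')+I(Z_2'';Y'').
\end{equation}

It is convenient to extend $u$ to random vectors, keeping $Y$ finite. Round each coordinate down to a multiple of $2^{-j}$, and clip it to $[-j,j]$. These quantisations refine one another. By \eqref{eq:step} the resulting values of $u$ are non-decreasing in $j$, and they are at most $H(Y)$. We define $u$ to be their limit. Mutual informations converge under the same quantisation, and it respects products. Hence \eqref{eq:chain}, \eqref{eq:step}, \eqref{eq:super} and the identity $u(Z)=I(Z;Y)$ all remain true.

Fix $\sigma>0$. An \emph{observation} of a function $\varphi(Y)\in\mathbb R^d$ is a variable $\varphi(Y)+\sigma N$, where $N$ is a standard Gaussian vector independent of $Y$. The noise $N$ may depend in any way on the other variables present. Let $g(\gamma)=I(\sqrt\gamma\,\varphi(Y)+N;Y)$. By \citet{GSV}, for $\gamma\ge0$ the derivative $g'(\gamma)$ is half the minimum mean square error in estimating $\varphi(Y)$ from $\sqrt\gamma\,\varphi(Y)+N$. In particular $g'$ is bounded, and for real-valued $\varphi$,
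\begin{equation}\label{eq:snr}
 I(\varphi(Y)+\sigma N;Y)=\frac{\operatorname{Var}\varphi(Y)}{2\sigma^2}+o(\sigma^{-2})\qquad\text{as }\sigma\to\infty.
\end{equation}

The next lemma uses the fact that a small rotation costs only a second-order amount of information. A similar device appears in the entropic Bell inequalities of \citet{BC}.

\begin{lemma}\label{lem:rotate}
For any list $\cZ$, the value $u(\cZ,G)$ is the same for all observations $G$ of a given function $\varphi$.
\end{lemma}
\begin{proof}
It suffices to compare an observation with noise $N$ to one whose noise $N'$ is independent of $(Y,\cZ,N)$. Put $G_\theta=\varphi(Y)+\sigma(N\cos\theta+N'\sin\theta)$. The average of $G_\theta$ and $G_{\theta+h}$ is $\varphi(Y)$ plus Gaussian noise of standard deviation $\sigma\cos(h/2)$ in each coordinate. Their difference is independent of the pair formed by this average and $Y$. With $\gamma=\sigma^{-2}$, it follows that
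\[
 I(G_{\theta+h};Y\mid G_\theta)=g\big(\gamma/\cos^2(h/2)\big)-g(\gamma)=O(h^2),
\]
and the same holds with the two observations exchanged. By \eqref{eq:step}, both $u(\cZ,G_\theta)$ and $u(\cZ,G_{\theta+h})$ lie within $O(h^2)$ of $u(\cZ,G_\theta,G_{\theta+h})$. Passing from $\theta=0$ to $\theta=\pi/2$ in $j$ equal steps gives $|u(\cZ,G_0)-u(\cZ,G_{\pi/2})|=O(1/j)$, and $j$ is arbitrary.
\end{proof}

\subsection{A target with eight states}

Let $Y=(c,a_1,a_3)$ consist of three independent uniform signs. Put $a_2=a_1$ if $c=1$, and $a_2=a_3$ if $c=-1$. Let $b_j=c\,a_j$ for $j=1,2,3$. We consider observations of five functions:
\begin{align*}
 D_j&\ \text{ observes }\ (a_j,b_j),\qquad j=1,2,3,\\
 K_+&\ \text{ observes }\ a_1+b_1=a_2+b_2,\\
 K_-&\ \text{ observes }\ a_2-b_2=a_3-b_3.
\end{align*}
For each $j$, the signs $a_j$ and $b_j$ are independent and uniform. So $I(D_j;Y)=2\iota$, where $\iota$ is the information in an observation of one uniform sign. Write $\kappa=I(K_+;Y)=I(K_-;Y)$.

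If two states of $Y$ have different values of $c$, then for each $j$ they differ in exactly one of $a_j$ and $b_j$. Consequently \emph{each of the five functions takes values at distance exactly $2$ on any two such states}.

\begin{lemma}\label{lem:swap}
Let $D$ observe $(a_j,b_j)$, and let $K$ observe one of the five functions that has the form $a_j\pm b_j$. If $\cZ$ is any list of observations of the five functions, then
\[
 u(\cZ,D,K)\le u(\cZ,D),\qquad u(\cZ,D,K)\le u(\cZ,K)+2\iota-\kappa.
\]
\end{lemma}
\begin{proof}
Write $(a,b)=(a_j,b_j)$. Each value of $(a,b)$ is taken on two states, so we can choose a third sign $e$ such that $(a,b,e)$ is a relabelling of $Y$. With new independent noises $N_1$ and $N_2$, put
\[
 S_1=(a+\sigma N_1,\ b,\ e),\qquad S_2=(a,\ b+\sigma N_2).
\]
Then $I(S_1;Y)=\iota+2\log2$ and $I(S_2;Y)=\iota+\log2$. Applying \eqref{eq:super} with $Y'=(b,e)$ and $Y''=a$ gives $u(S_1,S_2)\ge3\log2$.

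Changing $a$ while fixing $b$ and $e$ changes $c$. Each of the five functions can therefore be written as $\varphi=\mu+a\,w$, where $\mu$ and $w$ are functions of $(b,e)$ and $w$ is a unit vector. If $N$ is a new standard Gaussian vector, then
\[
 \mu+(a+\sigma N_1)\,w+\sigma\big(N-\langle N,w\rangle w\big)
\]
is an observation of $\varphi$, because its noise is standard Gaussian given $Y$. It is computed from $S_1$ and $N$, so it has no information about $Y$ given $S_1$. By Lemma~\ref{lem:rotate} and \eqref{eq:step}, we conclude that $u(\cZ,D,K,S_1)=I(S_1;Y)$, whichever observations are used. Hence
\begin{equation}\label{eq:last}
 u(\cZ,D,K,S_1,S_2)-u(\cZ,D,K,S_1)\ge\log2-\iota.
\end{equation}

By Lemma~\ref{lem:rotate} again, it is enough to prove the two claims for
\[
 D=(a+\sigma N_3,\ b+\sigma N_2),\qquad K=a\pm(b+\sigma N_2),
\]
where $N_3$ is new. For this choice $I(D,K,S_2;Y)=I(S_2;Y)$. Apply \eqref{eq:chain} to the sequence $D,\cZ,K,S_1,S_2$, with $J$ selecting $D$, $K$ and $S_2$. Together with \eqref{eq:last} this gives
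\[
 2\iota+\big(u(\cZ,D,K)-u(\cZ,D)\big)+(\log2-\iota)\le\iota+\log2,
\]
which is the first claim. Exchanging the positions of $D$ and $K$ gives
\[
 \kappa+\big(u(\cZ,D,K)-u(\cZ,K)\big)+(\log2-\iota)\le\iota+\log2,
\]
which is the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Give the five observations independent noises, and add them in the order $D_1,K_+,D_2,K_-,D_3$. By Lemma~\ref{lem:swap}, $K_+$ and $K_-$ add nothing, while $D_2$ and $D_3$ each add at most $2\iota-\kappa$. Thus
\[
 u(D_1,K_+,D_2,K_-,D_3)\le6\iota-2\kappa.
\]
Let $G$ be the first coordinate of $D_3$, which is an observation of $a_3$. By \eqref{eq:step}, the left side is at least $u(D_1,G)$. Applying \eqref{eq:super} with $Y'=(a_1,b_1)$ and $Y''=a_3$ gives $u(D_1,G)\ge3\iota$. So $\kappa\le\frac32\iota$ for every $\sigma$.

However, $a_1+b_1$ has variance $2$ and a uniform sign has variance $1$. By \eqref{eq:snr}, $\kappa/\iota\to2$ as $\sigma\to\infty$. This is a contradiction.
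\end{proof}

\section{Discussion}

\citet{APV} obtained a non-negative and additive decomposition by reducing the number of terms. We have seen that all the terms of Williams and Beer can be kept, for any number of inputs, and that the resulting contributions are fair. What is lost is locality. Theorem~\ref{thm:nogo} shows that, under the uniform and graded weightings, fair and additive contributions would have required this loss in any case. The \textsc{RBOJ} example suggests how to interpret it. The decomposition describes the target in a single sequence of stages that must serve all the predictors at once, and a new input can change which sequence is suitable.

The result has limitations. We have not singled out a unique decomposition, since the values may in general depend on the schedule and on the rule for breaking ties. The construction is not a practical algorithm, as even the finite version in Theorem~\ref{thm:cont} involves very large optimisation problems. We have also treated only finite state spaces.

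The main question that remains is whether the error in Theorem~\ref{thm:cont} can be taken to be zero, so that a single PID is non-negative, additive and continuous. For two inputs the measure of \citet{BROJA} achieves this. For three or more we do not know. Theorems~\ref{thm:main} and~\ref{thm:cont} do show that any obstruction would have to use both continuity and the exact form of the lattice equations.

\begin{thebibliography}{99}

\bibitem[Ay et~al.(2020)]{APV}
N.~Ay, D.~Polani and N.~Virgo. Information decomposition based on cooperative game theory. \emph{Kybernetika}, 56(5):979--1014, 2020. arXiv:1910.05979.

\bibitem[Barrett(2015)]{Barrett}
A.~B. Barrett. Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. \emph{Phys. Rev. E}, 91:052802, 2015.

\bibitem[Bertschinger et~al.(2014)]{BROJA}
N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost and N.~Ay. Quantifying unique information. \emph{Entropy}, 16(4):2161--2183, 2014.

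\bibitem[Braunstein and Caves(1988)]{BC}
S.~L. Braunstein and C.~M. Caves. Information-theoretic Bell inequalities. \emph{Phys. Rev. Lett.}, 61:662--665, 1988.

\bibitem[Charvin et~al.(2023)]{Charvin}
H.~Charvin, N.~Catenacci Volpi and D.~Polani. Exact and soft successive refinement of the information bottleneck. \emph{Entropy}, 25(9):1355, 2023.

\bibitem[Faigle and Kern(1992)]{FK}
U.~Faigle and W.~Kern. The Shapley value for cooperative games under precedence constraints. \emph{Int. J. Game Theory}, 21:249--266, 1992.

\bibitem[Finn and Lizier(2018)]{FL}
C.~Finn and J.~T. Lizier. Pointwise partial information decomposition using the specificity and ambiguity lattices. \emph{Entropy}, 20(4):297, 2018.

\bibitem[Fujishige(1980)]{Fujishige}
S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5(2):186--196, 1980.

\bibitem[Guo et~al.(2005)]{GSV}
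D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4):1261--1282, 2005.

\bibitem[Gutknecht(2026)]{Gutknecht}
A.~J. Gutknecht. Partial information decomposition when some sources are known: a source chain rule and a no-go theorem. arXiv:2610.33743, 2026.

\bibitem[Harder and Narasimhan(1975)]{HN}
G.~Harder and M.~S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Math. Ann.}, 212:215--248, 1975.

\bibitem[Harder et~al.(2013)]{HSP}
M.~Harder, C.~Salge and D.~Polani. Bivariate measure of redundant information. \emph{Phys. Rev. E}, 87:012130, 2013.

\bibitem[Kahn and Linial(1991)]{KL}
J.~Kahn and N.~Linial. Balancing extensions via Brunn--Minkowski. \emph{Combinatorica}, 11:363--368, 1991.

\bibitem[Kolchinsky(2022)]{Kol22}
A.~Kolchinsky. A novel approach to the partial information decomposition. \emph{Entropy}, 24(3):403, 2022.

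\bibitem[Kolchinsky(2024)]{Kol24}
A.~Kolchinsky. Partial information decomposition: redundancy as information bottleneck. arXiv:2405.07665, 2024.

\bibitem[Kroupa et~al.(2022)]{Kroupa}
T.~Kroupa, S.~Vannucci and T.~Votroubek. Values of games for information decomposition. arXiv:2207.05519, 2022.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 30(3):307--358, 2007.

\bibitem[Lyu et~al.(2026)]{Lyu}
A.~Lyu, A.~Clark and N.~Raviv. Structural impossibility of antichain-lattice partial information decomposition. arXiv:2604.03869, 2026.

\bibitem[Matthias et~al.(2025)]{Matthias}
P.~H. Matthias, A.~Makkeh, M.~Wibral and A.~J. Gutknecht. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.

\bibitem[Rauh et~al.(2014)]{Rauh14}
J.~Rauh, N.~Bertschinger, E.~Olbrich and J.~Jost. Reconsidering unique information: towards a multivariate information decomposition. In \emph{Proc. IEEE ISIT}, pages 2232--2236, 2014.

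\bibitem[Rauh et~al.(2022)]{Rauh22}
J.~Rauh, P.~K. Banerjee, E.~Olbrich, G.~Mont\'ufar and J.~Jost. Continuity and additivity properties of information decompositions. arXiv:2204.10982, 2022.

\bibitem[Stanley(1986)]{Stanley}
R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1:9--23, 1986.

\bibitem[Tishby et~al.(1999)]{TPB}
N.~Tishby, F.~C. Pereira and W.~Bialek. The information bottleneck method. In \emph{Proc. 37th Allerton Conference}, pages 368--377, 1999.

\bibitem[Williams and Beer(2010)]{WB}
P.~L. Williams and R.~D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

\bibitem[Witsenhausen and Wyner(1975)]{WW}
H.~S. Witsenhausen and A.~D. Wyner. A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inf. Theory}, 21(5):493--501, 1975.

\end{thebibliography}

\end{document}
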